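\documentclass[letterpaper]{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Look-back Horizon in Federated Forecasting:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A longer look-back window gives a forecaster more information and also more to learn. For federated time series forecasting, \citet{tang} state that a client's total loss is unimodal in the window length and is minimized at the smallest sufficient horizon. This paper gives a three-sentence proof of their theorem exactly as stated. The proof also shows that the statement is vacuous: in their bounded intrinsic space, one hypothesis can never hold. We then show that the theorem becomes false if the vacuity is removed, either by dropping boundedness or by allowing only finitely many horizons. The counterexamples are autoregressive clients with exactly computable losses. Finally, we add two inequalities, neither of which can be omitted, and obtain a non-vacuous theorem with the full original conclusion. Its proof consists of two additions and needs no generative model, intrinsic dimension, or approximation bound.
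\end{abstract}

\section{Introduction}

Window-based time series forecasting (TSF) requires a choice of the look-back horizon $H$, the number of past observations shown to the model. In federated learning the best choice can differ between clients, so a criterion based on each client's own dynamics is valuable.

\citet{tang} propose such a criterion. They split a client's loss into a Bayesian part and an approximation part, and select the first horizon at which one more observation changes the Bayesian part by at most a tolerance $\delta$. Their main result (their Theorem~4) asserts that the total loss falls up to this horizon and rises afterwards. The argument draws on a synthetic data generator (SDG), a saturating intrinsic dimension, and a curvature--variance bound.

However, that argument contains an invalid step, so a simpler proof must also settle in what sense the theorem is true. We make three contributions:

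\begin{itemize}
\item We prove the theorem as stated, in its original setting, from boundedness alone (Theorem~\ref{thm:stated}). It holds because its hypotheses cannot be met.
\item We show that it fails under the two natural readings in which the hypotheses can be met (Theorem~\ref{thm:counter}). Under those readings no proof at full strength exists.
\item We prove the full conclusion, under all three readings, from two additional inequalities (Theorem~\ref{thm:fixed}). Each is the weakest possible condition on its loss component (Theorem~\ref{thm:sharp}).
\end{itemize}

The proofs of Theorems~\ref{thm:stated} and~\ref{thm:fixed} use only the definitions. The remaining material shows why the correction is needed.

\section{Related Work}

\subsection{Horizon Selection and Loss Decomposition}

\citet{shi24} study the look-back horizon through Bayesian and approximation losses in an intrinsic space, and optimize approximate formulas for their sum. For language models, \citet{shi25} place the optimal context length where the derivatives of the two losses balance. \citet{tang} carry the decomposition to federated clients and state the theorem considered here. We know of no other proof or earlier correction of it. Our corrected theorem is a discrete form of the same balance, with $\delta$ separating the two marginal effects.

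\subsection{One-step Stopping Rules}

Stopping at the first unprofitable step is optimal when all later steps are also unprofitable. This is the monotone case of optimal stopping \citep{crs}, which \citet{xiao} use to choose the number of local epochs in federated learning. Theorem~\ref{thm:fixed} is a deterministic instance, and we claim no novelty for the principle. Its limits are also known. \citet{bhr} obtain lower bounds for early stopping by hiding signal in late coefficients, and our second counterexample applies that idea to lags. \citet{catt} uses a seasonal autoregression to show that predictability need not be monotone in the forecast lead. What we add is the vacuity argument, explicit counterexamples within the SDG, and the identification of the missing hypotheses.

\section{Preliminary}

This section recalls the parts of the setting of \citet{tang} that their theorem refers to.

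\subsection{Client-wise Forecasting Losses}

Fix a client and a forecast length $S$, and omit both from the notation. For $H\in\mathbb{N}=\{1,2,\dots\}$, let $U_H$ represent the last $H$ observations, let $V$ represent the next $S$, and let $m_H$ be the predictor in use. Targets and predictions are square-integrable. With $m_H^*(U_H)=\E[V\mid U_H]$, the Bayesian and approximation losses are
\begin{equation}
B(H)=\E\|V-m_H^*(U_H)\|^2,\qquad A(H)=\E\|m_H(U_H)-m_H^*(U_H)\|^2 .
\end{equation}
Conditional expectation is an orthogonal projection, so the total loss is
\begin{equation}
L(H)=\E\|V-m_H(U_H)\|^2=B(H)+A(H).
\end{equation}
If $m_H$ is trained on an independent sample, we also average over that sample.

\subsection{Intrinsic Space}

In \citet{tang}, the target and every predictor take values in an intrinsic space $\mathcal{M}(S)$ (their Theorem~1 and Definitions~1--2). Their Assumption~1 places this space in a ball whose radius depends on $S$ and not on $H$. We need only this part of their setting.

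\begin{assumption}[Bounded Output Space]\label{as:bounded}
There is $R<\infty$ such that $\|V\|\le R$ and $\|m_H(U_H)\|\le R$ almost surely, for every $H$.
\end{assumption}

\subsection{Smallest Sufficient Horizon}

Write $\Delta f(H)=f(H+1)-f(H)$. For $\delta>0$, the smallest sufficient horizon is
\begin{equation}
H^*=H^*(\delta)=\min\{H:|\Delta B(H)|\le\delta\}.
\end{equation}
The hypotheses of the original theorem are
\begin{align}
\Delta B(H)&\le-\delta &&\text{for all } H<H^*, \tag{C1}\\
\Delta A(H)&\ge\delta &&\text{for all } H\ge H^*. \tag{C2}
\end{align}
We also consider a finite range of horizons $\{1,\dots,N\}$. Differences are then taken only for $H<N$. As in the original, statements about $H^*$ presuppose that it exists.

\section{Loss Analysis}

To test claims about increments, we need clients whose losses are known exactly. Take one feature, $S=1$, and the SDG with no seasonality or trend and a single active lag $p$:
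\begin{equation}\label{eq:ar}
x_t=\phi\,x_{t-p}+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d.}\ \mathcal{N}(0,1-\phi^2),\qquad 0<\phi<1 .
\end{equation}
We use the stationary solution, with $U_H=(x_0,\dots,x_{1-H})$ and $V=x_1$. From $n$ independent copies $(U_H^{\ell},V^{\ell})$ of this pair, the client learns
\begin{equation}\label{eq:learner}
m_H(u)=\hat w^{\top}u,\qquad \hat w=\frac1n\sum_{\ell=1}^nV^{\ell}U_H^{\ell}.
\end{equation}
This is one gradient step of size one, from zero, on half the mean squared error. It is therefore one round of FedAvg \citep{fedavg} with one client and one full-batch local step.

\begin{lemma}[Exact Client-wise Losses]\label{lem:loss}
For the client \eqref{eq:ar} and the predictor \eqref{eq:learner},
\begin{align}
B(H)&=1-\phi^2\,\mathbf{1}\{H\ge p\} &&\text{for all }H,\\
A(H)&=\big(H+\phi^2\,\mathbf{1}\{H=p\}\big)/n &&\text{for }H\le p,\\
\Delta A(H)&\ge\big(1+2\phi^2\,\mathbf{1}\{H\ge p\}\big)/n &&\text{for all }H.
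\end{align}
\end{lemma}

The calculation is in Appendix~A.

\begin{remark}
These clients behave as \citet{tang} describe. The Bayesian loss is non-increasing and saturates, the approximation loss is strictly increasing, and the Bayesian predictor has bounded (here zero) curvature.
\end{remark}

\section{Optimal Horizon $H$}

We first prove the original statement, then test its non-vacuous readings, and finally correct it.

\subsection{The Theorem as Stated}

\begin{theorem}[Unimodality and Optimal Horizon; Theorem 4 of Tang et al.]\label{thm:stated}
Let $H$ range over $\mathbb{N}$, under Assumption~\ref{as:bounded}. If (C1) and (C2) hold for some $\delta>0$, then $L$ decreases on $[1,H^*]$ and increases on $[H^*,\infty)$. In particular, $H^*$ minimizes $L$, uniquely up to ties.
\end{theorem}

\begin{proof}
By Jensen's inequality $\|m_H^*(U_H)\|\le R$, so $A(H)\le4R^2$ for every $H$. Summing (C2) gives $A(H^*+j)\ge j\delta$ for every $j$, which is impossible once $j>4R^2/\delta$. The hypotheses are therefore never satisfied, and the implication holds.
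\end{proof}

The statement is thus true, but it applies to no client.

\subsection{Non-vacuous Readings}

The contradiction needs both a bounded output space and infinitely many horizons. Giving up either one makes the statement false.

\begin{theorem}[Counterexamples]\label{thm:counter}
Without Assumption~\ref{as:bounded}, there are clients satisfying (C1) and (C2) on $\mathbb{N}$ for which, respectively,
\begin{itemize}
\item[(a)] $H^*=2$, but $L$ is strictly increasing;
\item[(b)] $H^*=1$, but $L(3)<L(1)<L(2)$, so $L$ is not unimodal and $H^*$ is not a minimizer.
\end{itemize}
For every $N\ge3$, both failures also occur on $\{1,\dots,N\}$ under Assumption~\ref{as:bounded}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:loss} with $n=10$ and $\delta=1/20$. Then $\Delta A\ge1/10>\delta$ everywhere, so (C2) holds.

(a) Take $p=2$ and $\phi=1/4$. Then $\Delta B(1)=-1/16<-\delta$ and $\Delta B(H)=0$ for $H\ge2$. Hence $H^*=2$ and (C1) holds. However, $L(1)=1.1<1.14375=L(2)$, and $\Delta L(H)=\Delta A(H)>0$ for $H\ge2$.

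(b) Take $p=3$ and $\phi=1/2$. Then $\Delta B(1)=0$, so $H^*=1$ and (C1) imposes nothing. The first three values of $L$ are $1.1$, $1.2$ and $1.075$.

Appendix~B makes both examples bounded on a finite range.
\end{proof}

\begin{remark}
The loss at $H^*$ need not be within any constant factor of the minimum. For $n\ge2$, take $p=3$, $\phi^2=1-1/n$ and $\delta=1/(2n)$. Then (C1) and (C2) hold with $H^*=1$, while $L(1)>1$ and $L(3)<5/n$.
\end{remark}

\begin{remark}
For $H<H^*$, the original proof infers $\Delta L<-\delta$ from $\Delta B<-\delta$ and $\Delta A\ge0$. This step needs an upper bound on $\Delta A$, and example (a) refutes it. That proof also redefines $H^*$ so that $\Delta B\ge-\delta$ at every later horizon. Example (b) shows that the $H^*$ of the statement need not have this property.
\end{remark}

\subsection{The Corrected Theorem}

Conditions (C1) and (C2) control one loss component on each side of $H^*$. We add the matching bounds on the other component:
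\begin{align}
\Delta A(H)&\le\delta &&\text{for all } H<H^*, \tag{C3}\\
\Delta B(H)&\ge-\delta &&\text{for all } H\ge H^*. \tag{C4}
\end{align}
Condition (C4) is the property that the original proof builds into its redefinition of $H^*$. Only (C3) is absent from that proof.

\begin{theorem}[Corrected Unimodality and Optimal Horizon]\label{thm:fixed}
Let $A$ and $B$ be real sequences on $\mathbb{N}$ or on $\{1,\dots,N\}$ satisfying (C1)--(C4). Then $L=B+A$ is strictly decreasing up to $H^*$ and non-decreasing from $H^*$ on. Hence the minimizers of $L$ form an integer interval starting at $H^*$, and $H^*$ is the only one if $\Delta A(H^*)>\delta$.
\end{theorem}

\begin{proof}
For $H<H^*$, minimality of $H^*$ makes (C1) strict, and adding (C3) gives $\Delta L(H)<0$. For $H\ge H^*$, adding (C2) and (C4) gives $\Delta L(H)\ge0$, strictly wherever (C2) is strict.
\end{proof}

\begin{remark}
These hypotheses can be met. In Lemma~\ref{lem:loss}, take $p=2$, $\phi=1/2$, $n=10$ and $\delta=1/8$. Then $\Delta B(1)=-1/4$ and $\Delta A(1)=1/8$, while $\Delta B(H)=0$ and $\Delta A(H)\ge3/20$ for $H\ge2$. So (C1)--(C4) hold, and $H^*=2$ is the unique optimal horizon.
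\end{remark}

Example (a) satisfies every condition except (C3), and example (b) every condition except (C4), so neither can be omitted. Nor can either be replaced by a weaker condition on the same sequence.

\begin{theorem}[Sharpness of the Added Conditions]\label{thm:sharp}
Fix $\delta>0$ and the value of $H^*$.
\begin{itemize}
\item[(a)] If $A$ violates (C3), there is a positive non-increasing $B$ with smallest sufficient horizon $H^*$, satisfying (C1) and (C4), such that $\Delta L(j)>0$ for some $j<H^*$.
\item[(b)] If $B$ violates (C4), there is a positive increasing $A$, satisfying (C2) and (C3), such that $\Delta L(j)<0$ for some $j\ge H^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $j<H^*$ and $b$ with $\delta<b<\Delta A(j)$, and set $B(H)=1+b\max\{H^*-H,0\}$. Then $\Delta B$ equals $-b$ before $H^*$ and $0$ from $H^*$ on, and $\Delta L(j)=\Delta A(j)-b>0$.

(b) Choose $j\ge H^*$ with $\Delta B(j)<-\delta$, and set $A(H)=\delta H$. Then $\Delta L(j)=\Delta B(j)+\delta<0$.
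\end{proof}

\section{Discussion and Conclusion}

\subsection{Limitation and Discussion}

Theorem~\ref{thm:stated} has the full strength of the original statement but no practical content. Theorem~\ref{thm:fixed} has content but assumes more, and its conditions must be checked for each client and learner. An upper bound on $A$, such as Theorem~3 of \citet{tang}, cannot supply the lower bound on increments in (C2).

Our counterexamples use raw SDG windows or a bounded invertible recoding of them. We do not claim that these representations coincide with the principal-component construction of \citet{tang} or satisfy its other geometric assumptions. Theorem~\ref{thm:sharp} concerns arbitrary loss sequences. We do not assess the seasonal coverage rule or the server-side aggregation of horizons.

\subsection{Conclusion}

The optimal horizon theorem follows in its stated form from boundedness alone, and in a usable form from adding two pairs of inequalities. The correction also changes the role of $\delta$, which cannot be chosen freely. By (C2) and (C3), it must lie between the approximation cost of each lag added before $H^*$ and that of each lag added afterwards. By (C4), no later lag may reduce the Bayesian loss by more than $\delta$.

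\section*{Appendix}

\subsection*{Appendix A: Exact Client-wise Losses}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
The stationary solution of \eqref{eq:ar} is $x_t=\sum_{i\ge0}\phi^i\epsilon_{t-ip}$. Its autocovariance is $r(j)=\phi^{|j|/p}$ if $p$ divides $j$, and $r(j)=0$ otherwise. Write $X_j=x_{1-j}$ for the $j$th entry of the window, so that $\E[X_iX_j]=r(i-j)$ and $\E[VX_j]=r(j)$.

\medskip\noindent\textbf{1. Bayesian loss.}
If $H<p$, then $V$ and $U_H$ are jointly Gaussian and uncorrelated, so $m_H^*=0$ and $B(H)=1$. If $H\ge p$, then $V=\phi X_p+\epsilon_1$ with $\epsilon_1$ independent of $U_H$, so $m_H^*(U_H)=\phi X_p$ and $B(H)=1-\phi^2$. In both cases $m_H^*(U_H)=\sum_{j\le H}w_jX_j$ with $w_j=\phi\,\mathbf{1}\{j=p\}$.

\medskip\noindent\textbf{2. Approximation loss.}
The bias of $\hat w_j$ is $b_j=r(j)-w_j=r(j)\mathbf{1}\{j>p\}\ge0$. Centered jointly Gaussian variables satisfy \citep{isserlis}
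\[
\E[V^2X_iX_j]=\E[V^2]\,\E[X_iX_j]+2\,\E[VX_i]\,\E[VX_j].
\]
Hence $\operatorname{Cov}(\hat w_i,\hat w_j)=\big(r(i-j)+r(i)r(j)\big)/n$. Since $\hat w$ is independent of the test window,
\begin{equation}\label{eq:A}
A(H)=\sum_{i,j=1}^{H}r(i-j)\left(b_ib_j+\frac{r(i-j)+r(i)r(j)}{n}\right).
\end{equation}
For $H\le p$, the biases and off-diagonal terms vanish. This leaves $\sum_{j\le H}(1+r(j)^2)/n$, which is the stated value.

\medskip\noindent\textbf{3. Increments.}
The summands in \eqref{eq:A} are non-negative and do not depend on $H$. Passing to $H+1$ adds the term $(H+1,H+1)$, which is at least $1/n$. If $H\ge p$, it also adds the terms $(H+1,H+1-p)$ and $(H+1-p,H+1)$, each at least $\phi^2/n$.
\end{proof}

\begin{remark}
The counterexamples do not depend on averaging over training samples. The non-random affine predictor $m_H^*+\sqrt{A(H)}$ has the same three losses.
\end{remark}

\subsection*{Appendix B: Bounded Counterexamples}

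\begin{proof}[Proof of the last claim of Theorem~\ref{thm:counter}]
Let $\psi_R(y)=R\tanh(y/R)$, a homeomorphism from $\mathbb{R}$ onto $(-R,R)$. In either example, apply $\psi_R$ to each input coordinate, to the target, and to the prediction. The new prediction is a function of the new input, the $\sigma$-algebra generated by the input is unchanged, and Assumption~\ref{as:bounded} holds.

We have $|\psi_R(y)|\le|y|$ and $\psi_R(y)\to y$ as $R\to\infty$. By dominated convergence, the new target and prediction converge in $L^2$ to the old ones. So does the Bayesian prediction, because conditional expectation is an $L^2$ contraction. Thus $A(H)$, $B(H)$ and $L(H)$ converge to their old values for each $H\le N$.

On $\{1,\dots,N\}$, example (a) rests on the inequalities $\Delta B(1)<-\delta$, $|\Delta B(2)|<\delta$, $\Delta A>\delta$ and $\Delta L>0$. Example (b) rests on $|\Delta B(1)|<\delta$, $\Delta A>\delta$ and $L(3)<L(1)<L(2)$. These are finitely many strict inequalities, so they persist for all sufficiently large $R$.
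\end{proof}

\end{document}
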